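\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,margin=2.3cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\BSR}{BSR}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The SOS Rank of a $5\times4$ Biquadratic Form\\ via Skew-Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SOS rank of a sum of squares of real bilinear forms is the least number of such squares needed to write it. Chen showed that a certain $5\times4$ biquadratic form with a degenerate $2$-edge has SOS rank $12$, by checking that twelve coefficient vectors are orthogonal in all $66$ pairs. We give a short, self-contained proof of this theorem. The difference between the Gram matrices of two decompositions is described by six skew-symmetric $5\times5$ matrices. The zeros of the form, together with one further relation, force four columns of each matrix to vanish, and skew-symmetry disposes of the fifth. Hence all decompositions have the same Gram matrix, which has rank $12$.
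\end{abstract}

\section{Introduction}

An $m\times n$ biquadratic form is a real polynomial $P(\x,\y)$ that is homogeneous of degree two in $\x\in\R^m$ and also in $\y\in\R^n$. Writing $P$ as a sum of squares (SOS) of $r$ bilinear forms amounts to finding real $r\times m$ matrices $V_1,\dots,V_n$ with
\begin{equation}\label{eq:dec}
P(\x,\y)=\|y_1V_1\x+\dots+y_nV_n\x\|^2 .
\end{equation}
The least possible $r$ is the \emph{SOS rank} $\sos(P)$. The \emph{Gram matrix} of the decomposition \eqref{eq:dec} is $V^TV$, where $V=[V_1\ \cdots\ V_n]$; see \cite{CLR95}.

The largest SOS rank of an $m\times n$ SOS biquadratic form is denoted by $\BSR(m,n)$; see \cite{BDZ26,XQ26} for recent results. Many lower bounds for it come from the \emph{orthogonality method} of Cui, Qi and Xu \cite{CQX26,XCQ26}, which uses the missing cross terms of $P$ to show that certain columns of $V$ are pairwise orthogonal.

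Chen \cite{Che26} applied this method to the $5\times4$ form in Definition~\ref{def:form}. Going through the $66$ pairs among twelve columns, Chen proved that its SOS rank is $12$, so that $\BSR(5,4)\ge12$. Qi, Cui and Xu \cite[Theorem~6.1]{QCX26} treat the same example by checking that its augmented bipartite graph has no generalized $C_4$-cycle; the rank then follows from their general theorem on such graphs. Using other forms, L\"ofberg and Qi \cite{LQ26} have since obtained $\BSR(5,4)\ge13$, and Xu and Qi \cite{XQ26} have obtained $\BSR(5,4)=13$. Our subject is the rank of the twelve-square form itself.

We prove Chen's theorem with no list of orthogonal pairs and no graph criterion. The idea is to compare two Gram matrices one $5\times5$ block at a time. Each block of the difference is skew-symmetric, so it is zero as soon as its kernel contains a hyperplane. We exhibit four subspaces, one for each variable $y_j$, whose pairwise sums supply all the hyperplanes needed.

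The general ingredients are known. Real zeros are used to force uniqueness of a Gram matrix in \cite{Sch17,BSSV22}. The skew-symmetry expresses the classical fact that the quadratic relations among the monomials $x_iy_j$ form the space $\Lambda^2\R^m\otimes\Lambda^2\R^n$; see \cite[Section~3]{XQ26}. Closest in method is the work of Ouyang, Qi and Yu \cite[Section~3]{OQY26}, which follows the recursive rules of \cite{LQ26}. They also subtract two Gram matrices and use positivity to obtain relations among the columns of the difference. They then propagate zeros from entry to entry, or compute the rank of the resulting linear system. What we add is the argument with the four subspaces, which replaces that stage for the present form. No result from these papers is assumed.

Section~2 contains the form, the proof and two remarks.

\section{The Twelve-Square Form in $5\times4$ Variables}

We first read off eight linear relations from the defining decomposition, and then show that they determine the Gram matrix of every other decomposition.

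\begin{Def}[\cite{Che26,QCX26}]\label{def:form}
For $\x\in\R^5$ and $\y\in\R^4$, let
\[
\begin{aligned}
P(\x,\y)={}&(x_1y_1)^2+(x_1y_2)^2+(x_1y_3)^2+(x_2y_1)^2+(x_2y_4)^2\\
&+(x_3y_2)^2+(x_3y_4)^2+(x_4y_3)^2+(x_4y_4)^2+(x_5y_1)^2\\
&+(x_2y_3+x_5y_4)^2+(x_4y_2+x_5y_2)^2 .
\end{aligned}
\]
\end{Def}

Let $\e_1,\dots,\e_5$ and $\uu_1,\dots,\uu_{12}$ be the standard bases of $\R^5$ and $\R^{12}$. The definition says that $P=\|\sum_j y_jU_j\x\|^2$, where the $12\times5$ matrices $U_j$ have the following columns $U_j\e_i$:
\[
\begin{array}{c|ccccc}
 & \e_1&\e_2&\e_3&\e_4&\e_5\\ \hline
U_1&\uu_1&\uu_4&0&0&\uu_{10}\\
U_2&\uu_2&0&\uu_6&\uu_{12}&\uu_{12}\\
U_3&\uu_3&\uu_{11}&0&\uu_8&0\\
U_4&0&\uu_5&\uu_7&\uu_9&\uu_{11}
\end{array}
\]
The eight relations are the six zero entries and the two repetitions $U_2\e_4=U_2\e_5$ and $U_3\e_2=U_4\e_5$. Since every $\uu_k$ occurs, the matrix $U=[U_1\ U_2\ U_3\ U_4]$ has rank $12$.

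\begin{Thm}[Chen \cite{Che26}]\label{thm:main}
The form $P$ of Definition~\ref{def:form} has SOS rank $12$.
\end{Thm}

\begin{proof}
\textbf{Upper bound.} The form is given as a sum of twelve squares.

\smallskip
\textbf{Lower bound.} Take any decomposition \eqref{eq:dec} of $P$ into $r$ squares, and put
\[
D_{jl}=V_j^TV_l-U_j^TU_l\in\R^{5\times5}\qquad(1\le j,l\le4).
\]
It suffices to show that every $D_{jl}$ is zero, for then $V^TV=U^TU$ and $r\ge\rank V=\rank U=12$.

Subtracting the two expressions for $P$ gives $\sum_{j,l}y_jy_l\,\x^TD_{jl}\x=0$. The terms $(j,l)$ and $(l,j)$ are equal, because $D_{lj}=D_{jl}^T$. Thus $\x^TD_{jl}\x=0$ for all $\x$, and so
\[
D_{lj}=D_{jl}^T=-D_{jl},\qquad D_{jj}=0 .
\]
Set $K_l=\bigcap_{j}\ker D_{jl}$. Then $D_{jl}$ is a skew-symmetric matrix that annihilates $K_j+K_l$.

If $U_l\z=0$, then $V_l\z=0$ because $D_{ll}=0$, and hence $\z\in K_l$. The table therefore gives
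\begin{equation}\label{eq:K}
\e_3,\e_4\in K_1,\qquad \e_2,\e_4-\e_5\in K_2,\qquad \e_3,\e_5\in K_3,\qquad \e_1\in K_4 .
\end{equation}
We claim that the remaining relation $U_3\e_2=U_4\e_5$ yields
\begin{equation}\label{eq:extra}
\e_2\in K_3,\qquad \e_5\in K_4 .
\end{equation}
Indeed, since $D_{33}=D_{44}=0$ and $\e_5\in K_3$,
\[
\|V_3\e_2-V_4\e_5\|^2=\|U_3\e_2-U_4\e_5\|^2-2\,\e_2^TD_{34}\e_5=0 .
\]
Hence $D_{j3}\e_2=D_{j4}\e_5$ for each $j$. Call this vector $\w_j$. It is zero for $j=3,4$, as $D_{jj}=0$. By skew-symmetry, $\w_j$ is orthogonal to $\e_2$ and to the kernels of $D_{j3}$ and $D_{j4}$, hence to $\R\e_2+K_j+K_3+K_4$. For $j=1,2$ this space is $\R^5$ by \eqref{eq:K}. So all $\w_j$ vanish, which proves \eqref{eq:extra}.

By \eqref{eq:K} and \eqref{eq:extra}, the sum of any two of $K_1,K_2,K_3$ contains the hyperplane $\e_1^\perp$, while
\[
K_1+K_4\supseteq\e_2^\perp,\qquad K_2+K_4\supseteq\e_3^\perp,\qquad K_3+K_4\supseteq\e_4^\perp .
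\]
Thus for $j\ne l$, four of the five columns of $D_{jl}$ vanish. By skew-symmetry, so do the corresponding four rows and the diagonal. Hence $D_{jl}=0$.
\end{proof}

\begin{remark}
The square $(x_4y_2+x_5y_2)^2$, called a degenerate $2$-edge in \cite{Che26}, needs no separate argument. It corresponds to the real zero $\x=\e_4-\e_5$, $\y=(0,1,0,0)^T$ of $P$, and it enters \eqref{eq:K} in the same way as the six absent monomials $x_i^2y_j^2$.
\end{remark}

\begin{remark}
The proof of $V^TV=U^TU$ uses only the eight relations, and these remain true when each $U_j$ is replaced by $AU_j$, for any real matrix $A$ with twelve columns. Every decomposition of $Q=\|\sum_jy_jAU_j\x\|^2$ therefore has Gram matrix $(AU)^T(AU)$, so $\sos(Q)\ge\rank AU=\rank A$. Diagonalizing $A^TA$ gives the reverse inequality. In other words, if $g_1,\dots,g_s$ are real linear combinations of the twelve bilinear forms in Definition~\ref{def:form}, then
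\[
\sos(g_1^2+\dots+g_s^2)=\dim\operatorname{span}\{g_1,\dots,g_s\}.
\]
\end{remark}

\end{document}
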